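# Deep Half-Rectified Classifiers Are Asymptotically Connected Without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two trained deep classifiers can usually be joined by a path along which the test error barely moves. Freeman and Bruna proved a statement of this kind for all parameters of a wide network with one hidden layer and an $\ell_1$ penalty, and asked for the multilayer case. Later theorems on deep networks need a width that grows with the number of samples, or an assumption on the two endpoints.

We prove that, for classification, neither is needed and the penalty can be dropped. For every data distribution whose input has no atoms, the largest test-error barrier between any two parameters of a half-rectified network tends to zero as the first hidden layer grows. The bound is uniform in the depth and in the size of the weights, and the other hidden layers need only two units per class. The network is the homogeneous one of Freeman and Bruna; separate biases in the deeper layers are allowed under a non-degeneracy condition. When all layers grow, the result holds for every continuous loss of the normalized output.

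For separated classes in dimension $n$, the barrier at width $m$ is $O(m^{-1/n})$. We also construct tasks that three units solve exactly and whose barrier is at least $m^{-1/(n-2)}/400$, even up to permutations. Without regularization, the curse of dimensionality is therefore a property of the landscape itself.

## 1 Introduction

The loss of a deep network is not convex, yet its level sets appear to be connected. Freeman and Bruna [1] observed this for fully connected, convolutional and recurrent models, and it was confirmed at scale in [2, 3]. For classifiers, the quantity usually reported is the increase in test error along a path between two models [4, 5].

The theory covers much less than these experiments. The theorem of [1] bounds the barrier between *any* two parameters of a network with one hidden layer, for the square loss with an $\ell_1$ penalty. Baturin [6] extended it to convex Lipschitz losses, with the same architecture and penalty. In both proofs the penalty bounds the output weights, so that nearby hidden units can be merged. Without a penalty, Venturi, Bandeira and Bruna [7] showed that every width admits a distribution with poor valleys.

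For deep networks, Nguyen [8, 9] proved that the empirical risk on $N$ samples has connected level sets under width conditions of order $N$; for half-rectified units, all hidden layers need width $2N$. This gives no information on the oracle risk. Other results restrict the endpoints. They are assumed to be stable under dropout or noise [10], to have good features after pruning [11], or to come from a prescribed initialization or training procedure [12, 13].

Two difficulties stand in the way of a theorem with no such restriction. First, unbounded weights can make the output depend on a tiny difference between two nearly equal units. Second, a unit in a deep layer has about as many inputs as it has neighbors, so no pigeonhole argument makes it redundant.

In this work we overcome both difficulties for the classification error and, more generally, for bounded losses that depend only on the direction of the output. For the first, we look for first-layer units that are *exactly* linearly dependent outside a set of small probability. The size of the weights then plays no role. For the second, we do not try to prune the deep layers of the given network. We use the freed first-layer units to send them a much larger signal, which replaces the predictor by a decision list, one half-space at a time. After this replacement the deep layers see only a few different inputs, and they become easy to prune.

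To our knowledge, this gives the first asymptotic connectedness theorem for the oracle risk of deep half-rectified networks that holds for all pairs of parameters with no norm constraint. We complement it with a lower bound that nearly matches its exponent.

Section 2 presents the lower bound and the main theorem. Section 3 treats separate biases and margin losses, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Topology of Level Sets

Let $(X,Y)\sim P$, with $X\in\mathbb R^n$ and $Y\in\{1,\dots,K\}$. Write $p(x)$ for the law of $Y$ given $X=x$, and $a_P=\sup_xP(X=x)$ for the largest atom of the input. We assume no moments and no density.

With $\rho(z)=\max(0,z)$ and $\bar x=(x,1)$, the model is
$$
\Phi(x;\theta)=W_L\,\rho\,W_{L-1}\cdots\rho\,W_1\bar x,\qquad \theta=(W_1,\dots,W_L),\quad L\ge2. \tag{1}
$$
Here $W_l\in\mathbb R^{m_l\times m_{l-1}}$ is unconstrained, $m_0=n+1$ and $m_L=d$. We write $m=m_1$, and call layers $2,\dots,L-1$ the *deeper hidden layers*. As in [1], biases after the first layer can be represented with one more unit per layer. Our paths treat that unit like any other; Section 3 considers biases that remain separate parameters.

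### 2.1 Losses and the energy gap

A loss $\ell:\mathbb R^d\times\{1,\dots,K\}\to[0,1]$ is *directional* if $\ell(\cdot,y)$ is upper semicontinuous and $\ell(tz,y)=\ell(z,y)$ for all $t>0$. The main example is the *classification error*, for which $d=K$ and
$$
\ell(z,y)=\mathbf 1\{z_y\le\max_{c\ne y}z_c\}.
$$
Ties count as errors, so a path gains nothing by passing through $\theta=0$. Any continuous $[0,1]$-valued function of $z/\|z\|$ is also directional, once we set $\ell(0,y)=1$. After rescaling, this includes the cosine loss and the cross-entropy of normalized logits.

The oracle risk is $F(\theta)=\mathbb E\,\ell(\Phi(X;\theta),Y)$, with no regularization term. We define
$$
\operatorname{bar}(\theta^A,\theta^B)=\inf_\gamma\sup_tF(\gamma(t))-\max\{F(\theta^A),F(\theta^B)\},\qquad
\operatorname{gap}(F)=\sup_{\theta^A,\theta^B}\operatorname{bar}(\theta^A,\theta^B),
$$
where $\gamma$ ranges over continuous paths from $\theta^A$ to $\theta^B$. If $\epsilon>\operatorname{gap}(F)$, then at every energy $\lambda$, any two points of the level set $\Omega_F(\lambda)=\{F\le\lambda\}$ are joined inside $\Omega_F(\lambda+\epsilon)$. A family of architectures is *asymptotically connected* if its gap tends to zero.

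### 2.2 Exponential width is necessary

One might hope that the gap is small as soon as the network is much wider than the task requires. This fails already with one hidden layer.

**Theorem 2.1.** *Let $n\ge3$, $m\ge n+2$ and $L=K=2$, and let $\ell$ be the classification error. There is a distribution $P$ with bounded, atomless input, and there are parameters $\theta^A,\theta^B$ with zero error, such that $\theta^B$ uses only three units and*
$$
\operatorname{bar}(\theta^A,\theta')\ge\frac1{400}\,m^{-1/(n-2)}
$$
*for every $\theta'$ obtained by permuting the hidden units of $\theta^B$.*

The distribution depends on $m$. For $n+2\le m\le2^{n-2}$, the barrier is at least $1/800$. Freeman and Bruna asked whether connectedness up to discrete symmetry has better asymptotics. In the present setting, Theorem 2.1 shows that permutations cannot remove the exponential dependence on the dimension.

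### 2.3 Preliminaries

We measure the smoothness of $P$ with decision lists [14, 15]. A *list* of length $k$ is a sequence of affine functions $h_1,\dots,h_k$ on $\mathbb R^n$. Its *cells* are
$$
C_j=\{x:\ h_j(x)>0,\ h_i(x)\le0\text{ for all }i<j\},\qquad 1\le j\le k,
$$
and $C_0$ is the remaining set. Define
$$
s(k)=\inf\Big\{P(X\in C_0)+\sum_{j=1}^k\mathbb E\big[\mathbf 1_{C_j}(X)\,\|p(X)-p_j\|_{\rm TV}\big]\Big\}. \tag{2}
$$
The infimum is over lists of length $k$ and probability vectors $p_1,\dots,p_k$, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. The sequence $s(k)$ is non-increasing and depends only on $P$.

We say that the classes are *separated* if there are disjoint compact sets $A_1,\dots,A_K$ with $X\in A_Y$ almost surely.

**Proposition 2.2.** *For every $P$ we have $s(k)\to0$. If $X$ is bounded and $p$ is Lipschitz, then $s(k)=O(k^{-1/(n+1)})$. If the classes are separated, then $s(k)=0$ for some $k$.*

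Next we split the network as $\Phi(x;\theta)=G(g(x))$, where
$$
g(x)=W_2\,\rho(W_1\bar x),\qquad G(v)=W_L\,\rho\cdots W_3\,\rho(v).
$$
We call $g$ the *front* and $G$ the *tail*. For $L=2$ the tail is the identity. A hidden unit is *idle* if all its outgoing weights vanish. The incoming weights of an idle unit can be moved freely.

**Proposition 2.3.** *There is a constant $C_n$, depending only on $n$, with the following property. For every $P$, every $\theta$ and every $1\le k\le m$, there is a set $B\subset\mathbb R^n$ with*
$$
P(X\in B)\le C_n(k/m)^{1/n},
$$
*and a segment starting at $\theta$ along which only $W_2$ changes and $g(x)$ is constant for all $x\notin B$. At the end of the segment, at least $k$ first-layer units are idle.*

This takes the place of the covering argument of [1]. Outside $B$ the front does not change at all, so the tail has no error to amplify.

### 2.4 Main result

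**Theorem 2.4.** *Let $\ell$ be a directional loss and let $k\ge1$. Set $q=K$ if $\ell$ is the classification error, and $q=k$ otherwise. Suppose that every deeper hidden layer has at least $2q$ units. Then, for every distribution $P$ and every depth $L$,*
$$
\operatorname{gap}(F)\ \le\ 2s(k)+C_n\Big(\frac km\Big)^{1/n}+a_P, \tag{3}
$$
*where $C_n$ depends only on $n$. If $m\ge2k$, then $\inf F$ exceeds the Bayes risk by at most $2s(k)$.*

The central step of the proof adds to the front a term
$$
\sum_{j=1}^kT^{\,k+1-j}\rho(h_j(x))\,u_j,\qquad T\gg1,
$$
where $u_j$ is a nearly optimal input *to the existing tail* for the labels in $C_j$. On $C_j$ the $j$-th summand dominates everything else, so the network essentially predicts $G(u_j)$. Turning on this term by increasing its amplitude could destroy the predictions on a whole cell at once. Instead, each half-space receives its full amplitude away from the data and then slides into place. At any moment, only a thin slab is in transition.

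The first two terms of (3) express the trade-off between smoothness and overparametrization identified in [1]. The third accounts for atoms inside the slab. It cannot be omitted for general directional losses: if $X$ is deterministic, a loss with two wells on the sphere has a barrier at every width.

**Corollary 2.5.** *Let $P$ be any distribution whose input has no atoms.*

1. *For every directional loss, $\operatorname{gap}(F)\to0$ as the smallest hidden width tends to infinity.*
2. *For the classification error, $\operatorname{gap}(F)\to0$ as $m\to\infty$, provided the deeper hidden layers have at least $2K$ units.*
3. *In the setting of part 2, the gap is $O(m^{-1/n})$ if the classes are separated, and $O(m^{-1/(2n+1)})$ if $X$ is bounded and $p$ is Lipschitz.*

*All these statements are uniform in the depth.*

The distributions of Theorem 2.1 satisfy $s(3)=0$. Consider the worst classification gap over distributions with atomless input and $s(3)=0$, and over the architectures of part 2. It lies between $m^{-1/(n-2)}/400$ and $C_n(3/m)^{1/n}$. The exponent in (3) is thus optimal up to replacing $n$ by $n-2$.

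Theorem 2.4 also applies to the empirical risk. Let $e(k)$ be the infimum of the error of a list of length $k$ that assigns one class to each cell, with $C_0$ counted as an error. Then $s(k)\le e(k)\le e_{\rm Bayes}+2s(k)$. For $N$ samples with distinct inputs, the empirical gap is at most
$$
2\hat e(k)+C_n(k/m)^{1/n}+1/N,
$$
where $\hat e(k)$ is the empirical version of $e(k)$ and has mean at most $e(k)$. For noiseless labels, the width needed for a given gap therefore stays bounded as $N\to\infty$.

## 3 Biases and Margin Losses

Suppose now that $d=K$ and that layers $2,\dots,L$ have separate bias vectors, which are part of $\theta$. Let $G_0$ be the tail with its biases deleted. We call $\theta$ *complete* if each class is the unique largest coordinate of $G_0(v)$ for some $v\in\mathbb R^{m_2}$. This is an open condition. It involves neither the data nor the size of the weights, and $K$ vectors certify it. It always holds for $L=2$.

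A *margin loss* is a measurable $[0,1]$-valued loss such that $\ell(z,y)\to0$ uniformly as the margin $z_y-\max_{c\ne y}z_c$ tends to $+\infty$. It need not be directional. Examples are the classification error and, after rescaling, the Brier score and the clipped cross-entropy of the raw logits.

**Proposition 3.1.** *Let $\ell$ be a margin loss, and let every deeper hidden layer have at least $2K$ units. For all complete $\theta^A,\theta^B$ and all $k\ge1$,*
$$
\operatorname{bar}(\theta^A,\theta^B)\le e(k)+C_n(k/m)^{1/n}+a_P.
$$
*For the classification error, the same bound holds with $2s(k)$ in place of $e(k)$.*

For atomless inputs, complete networks with biases are therefore asymptotically connected for the classification error. If the labels are noiseless, they are asymptotically connected for every margin loss.

## 4 Discussion

We have shown that a wide first layer is enough to make the error barriers of the model (1) small, at any depth and for weights of any size. The required width depends on the distribution and not on the number of samples. In the worst case it is exponential in the input dimension.

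These are statements about topology. Our paths use weights of very different scales, and we do not claim that gradient descent follows them. Several questions remain open.

- *Other losses.* We do not treat the square loss or the unclipped cross-entropy of raw outputs. For unbounded losses, the set $B$ of Proposition 2.3 can carry a large risk despite its small probability.
- *Incomplete networks.* With separate biases, a tail may predict some class only on a bounded set of inputs. A large signal cannot select that class, and a different idea is needed.
- *Depth and the rate.* The lower bound uses one hidden layer. We do not know whether several wide layers improve the exponent.
- *Weight sharing.* In a convolutional network the front sees only local patches, so it cannot compute a decision list for the label.

## References

[1] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.

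[2] F. Draxler, K. Veschgini, M. Salmhofer and F. Hamprecht. Essentially no barriers in neural network energy landscape. ICML, 2018.

[3] T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS, 2018.

[4] J. Frankle, G. K. Dziugaite, D. Roy and M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.

[5] R. Entezari, H. Sedghi, O. Saukh and B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.

[6] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

[7] L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.

[8] Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.

[9] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

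[10] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.

[11] Q. Nguyen, P. Bréchet and M. Mondelli. When are solutions connected in deep networks? NeurIPS, 2021.

[12] A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.

[13] D. Ferbach, B. Goujaud, G. Gidel and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.

[14] R. Rivest. Learning decision lists. Machine Learning, 1987.

[15] M. Marchand and M. Golea. On learning simple neural concepts: from halfspace intersections to neural decision lists. Network, 1993.

[16] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. Combinatorica, 1990.

[17] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

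## A Proofs

### A.1 Proof of Theorem 2.1

We place the data close to the decision boundary of a network that uses all its units. Every small deformation of this network, other than a rescaling, will then misclassify a definite fraction of the data. Set $n'=n-2$, $J=m-2$ and $\alpha=m^{-1/n'}$. In this proof $x\in\mathbb R^{n'}$ and $\bar x=(x,1)$.

**Separated hyperplanes.** Let $w$ be uniform on the unit sphere of $\mathbb R^{n'+1}$. The squared sine of its angle with a fixed vector has law $\mathrm{Beta}(n'/2,1/2)$. For $0<u\le1$,
$$
\int_0^ut^{n'/2-1}(1-t)^{-1/2}dt=u^{n'/2}\int_0^1t^{n'/2-1}(1-ut)^{-1/2}dt\le u^{n'/2}\int_0^1t^{n'/2-1}(1-t)^{-1/2}dt .
$$
Hence the sine is at most $\alpha$ with probability at most $\alpha^{n'}=1/m$. Starting from $w_0=(0,\dots,0,1)$, we can therefore choose unit vectors $w_1,\dots,w_J$ greedily so that $\sin\angle(w_i,w_j)\ge\alpha$ for all $0\le i<j\le J$.

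Since $J\ge n'+2$, the vectors $w_1,\dots,w_J$ are linearly dependent. After changing some signs, a nontrivial combination with non-negative coefficients vanishes. Put $\chi_i(x)=\mathbf 1\{\langle w_i,\bar x\rangle>0\}$ for $1\le i\le J$. Then every $x$ off the $J$ hyperplanes has $\chi_i(x)=1$ for some $i$.

Let $\xi$ be standard Gaussian in $\mathbb R^{n'+1}$. Let $\nu_0$ be the law of $x$ defined by $\bar x=\xi/\xi_{n'+1}$, conditionally on $\xi_{n'+1}>0$.

**Lemma A.1.** *If $b_0,\dots,b_J\in\mathbb R^{n'+1}$ are not all zero, then the function*
$$
A(x)=\langle b_0,\bar x\rangle+\sum_{i=1}^J\chi_i(x)\langle b_i,\bar x\rangle \tag{4}
$$
*satisfies $\nu_0(A\ne0)\ge\alpha/(16\pi)$.*

*Proof.* Let $S=\{i\ge1:b_i\neq0\}$. If $S$ is empty, then $A\ne0$ almost surely, so assume that it is not. Extend $A$ homogeneously by replacing $\bar x$ with $\xi$. Consider the curve $\xi(\phi)=\zeta\cos\phi+\zeta'\sin\phi$, where $\zeta,\zeta'$ are independent standard Gaussians. Let $\phi_i\in\mathbb R/\pi\mathbb Z$ be the angle at which it crosses $w_i^\perp$. We first show that
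$$
\Pr\big(\operatorname{dist}(\phi_i,\phi_j)\le u\big)\le2u/\alpha\qquad(i\ne j,\ 0<u\le1/4). \tag{5}
$$

The vector $U=(\langle w_i,\zeta\rangle,\langle w_i,\zeta'\rangle)$ is standard Gaussian in the plane. The corresponding vector for $w_j$ is $cU+\sigma U'$, where $U'$ is an independent copy of $U$, $c^2+\sigma^2=1$ and $\sigma\ge\alpha$. The distance in (5) is the angle between the lines spanned by these two vectors. Let $N_1,N_2$ be the components of $U'$ along and across $U$. The event in (5) is then
$$
\sigma|N_2|\le\tan(u)\,\big|c\|U\|+\sigma N_1\big| .
$$
The last factor is independent of $N_2$ and has second moment at most $2$. The probability is thus at most $\sqrt{2/\pi}\,\sqrt2\,\tan(u)/\alpha\le2u/\alpha$.

Take $u=\alpha/(4|S|)$. Call $i\in S$ *isolated* if $\phi_i$ is farther than $u$ from $\phi_j$ for every other $j\in S\cup\{0\}$. By (5), this has probability at least $1/2$. The half-circle $I=\{\phi:\xi_{n'+1}(\phi)>0\}$ has its endpoints at $\phi_0$. For isolated $i$, it contains an interval of length $u$ centered at $\phi_i$, and these intervals are disjoint.

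On the two halves of such an interval, $A$ agrees with two linear forms that differ by $\pm b_i$. At least one of them is nonzero. Only finitely many forms can occur, and almost surely each nonzero one has finitely many zeros on the curve. Consequently
$$
\pi\,\nu_0(A\ne0)=\mathbb E\,\big|\{\phi\in I:A(\xi(\phi))\ne0\}\big|\ge|S|\cdot\frac12\cdot\frac u2=\frac\alpha{16}.\qquad\square
$$

Set $\beta=\alpha/52$. Choose a compact set $Q$ that avoids the $J$ hyperplanes and has $\nu_0(Q^c)\le\alpha/(16\pi)-\beta$. The absolutely continuous measure $\nu=\nu_0(\cdot\mid Q)$ has the following property.

> $(*)$ If a function of the form (4) vanishes on a set of $\nu$-measure greater than $1-\beta$, then all its coefficients vanish.

Applying $(*)$ to $\chi_1$ and $1-\chi_1$ shows that every region of the hyperplane arrangement has $\nu$-measure at most $1-\beta$.

We now multiply $w_1,\dots,w_J$ by generic positive factors, which does not change the $\chi_i$. We can thereby arrange that $\sum_{i\in I}w_i$ and $\sum_{i\in I'}w_i$ are linearly independent whenever $I\ne I'$ are nonempty subsets of $\{1,\dots,J\}$. Indeed, suppose $i\in I\setminus I'$ and pick $j\in I'$. The two sums are independent when only the factors of $w_i$ and $w_j$ are nonzero, so dependence is a proper algebraic condition on the factors.

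Put $\psi(x)=\sum_{i=1}^J\rho(\langle w_i,\bar x\rangle)$. This function has a positive minimum on $Q$.

**The distribution.** Let $0<\eta\le\frac12\min_Q\psi$. Draw independently $x\sim\nu$, a uniform sign $\sigma$, and a uniform $z\in\{-1,0,1\}$. The label is $y=+1$ if $z=0$, and $y=-1$ otherwise. The input is
$$
(x,t,z)\in\mathbb R^n,\qquad t=\sigma\,(\psi(x)+\eta y).
$$
The list $z-\frac12,\ -z-\frac12,\ 1$ shows that $s(3)=0$.

If $f$ denotes the difference of the two logits, the error is $P(yf\le0)$. Let $\theta^A$ and $\theta^B$ realize
$$
f^A=\rho(t)+\rho(-t)-\sum_{i=1}^J\rho(\langle w_i,\bar x\rangle),\qquad f^B=\rho(\tfrac12)-\rho(z)-\rho(-z),
$$
with the other units of $\theta^B$ idle. On the support of $P$ we have $f^A=\eta y$ and $f^B=y/2$, so both errors vanish.

**A set that every path must leave.** Index the units by $+,-,1,\dots,J$, in the order in which they appear in $f^A$. For any $\theta$, let $\omega_i$ be the coefficient of unit $i$ in $f$, and let $v_i$ be $|\omega_i|$ times its incoming weights. The collection $V=(v_i)$ is continuous in $\theta$, and determines $f$ once the signs of the $\omega_i$ are known. Let $\kappa$ be the coefficient of $t$ in $v_+$. At $\theta^A$ we have $V=V^A$ and $\kappa=1$.

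By compactness there is $r>0$, independent of $\eta$, with the following property. Whenever $\|V-V^A\|\le r$, all the $v_i$ are nonzero and have the same activation pattern on the support of $P$ as in $V^A$. The open set
$$
\mathcal U=\{\theta:\ \kappa>0,\ \|V/\kappa-V^A\|<r\}
$$
contains $\theta^A$. It contains no permutation of $\theta^B$, since those have idle units.

Consider the first point at which a path from $\theta^A$ leaves $\mathcal U$. If $\kappa=0$ there, then $V=0$ and the error is $1$. Otherwise no $\omega_i$ has changed sign, and $V/\kappa=V^A+\Delta$ with $\|\Delta\|=r$. Write $\Delta_i=(b_i,c_i,d_i)$ for the coefficients of $\bar x,t,z$. The normalization gives $c_+=0$.

On the support of $P$,
$$
\big|f/\kappa-A_\sigma(x)-zD_\sigma(x)\big|\le M\eta,
$$
where $M$ does not depend on $\eta$ or $\Delta$, and
$$
A_\sigma=\langle b_\sigma,\bar x\rangle-\sum_{i=1}^J\chi_i\langle b_i,\bar x\rangle+\sigma\psi\Big(c_\sigma-\sum_{i=1}^J\chi_ic_i\Big),\qquad D_\sigma=d_\sigma-\sum_{i=1}^J\chi_id_i .
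$$
Let $N_\Delta=\max(|A_+|,|A_-|,|D_+|,|D_-|)$. If all six data points above $x$ are classified correctly, then $A_\sigma(x)>-M\eta$ and $A_\sigma(x)+|D_\sigma(x)|<M\eta$ for both signs. This forces $N_\Delta(x)\le2M\eta$. The error at the exit point is therefore at least
$$
\tfrac16\,\nu(N_\Delta>2M\eta). \tag{6}
$$

**Rigidity.** We claim that $\nu(N_\Delta>0)\ge\beta$ for every $\Delta\ne0$ with $c_+=0$. Suppose instead that $Z=\{x\in Q:N_\Delta(x)=0\}$ has measure greater than $1-\beta$.

Applying $(*)$ to $D_\pm$ gives $d_+=d_-=d_i=0$. Applying it to
$$
A_++A_-=\langle b_++b_-,\bar x\rangle-\sum_{i=1}^J\chi_i\langle2b_i+c_-w_i,\bar x\rangle
$$
gives $b_-=-b_+$ and $2b_i=-c_-w_i$ for $1\le i\le J$. It follows that
$$
A_+-A_-=2\langle b_+,\bar x\rangle+\psi\,\Gamma,\qquad\Gamma=c_--2\sum_{i=1}^J\chi_ic_i .
$$

This function is affine on each region of the arrangement. If a region with active set $I$ meets $Z$ in positive measure, then $b_+$ is a multiple of $\sum_{i\in I}w_i$. At least two regions do so, hence $b_+=0$. Since $\psi>0$ on $Q$, the function $\Gamma$ vanishes on $Z$. By $(*)$ we get $c_-=c_i=0$, and then $b_i=0$. Thus $\Delta=0$, which proves the claim.

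Finally, for small enough $\eta$ we have $\nu(N_\Delta>2M\eta)\ge0.9\,\beta$ for all $\Delta$ with $\|\Delta\|=r$ and $c_+=0$. Otherwise there would be violating sequences $\eta_l\to0$ and $\Delta^{(l)}\to\Delta$, and Fatou's lemma would give $\nu(N_\Delta>0)\le0.9\,\beta$. For such an $\eta$, (6) is at least $0.15\,\alpha/52>\alpha/400$. $\square$

### A.2 Proof of Proposition 2.2

We exhaust the unit ball by small caps, as in the classical notion of dentability. Let $0<\delta\le1$, and let $\mathcal N$ be a $\delta$-net of the unit sphere with $O(\delta^{-(n-1)})$ points. Every $x$ in the ball has some $w\in\mathcal N$ with $\langle w,x\rangle\ge\|x\|-\delta^2/2$.

Put $r_i=1-i\delta^2/2$. In round $i=1,2,\dots$, append to the list the functions
$$
\langle w,x\rangle-r_i+\delta^2/2,\qquad w\in\mathcal N.
$$
After round $i$, every uncovered point of the ball has norm at most $r_i$. We stop at the first $i$ with $r_i<0$. The list then covers the ball and has length $O(\delta^{-(n+1)})$.

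A point of the ball in the cell of $w$ in round $i$ satisfies $\|x\|\le r_{i-1}$ and $\langle w,x\rangle>r_{i-1}-\delta^2$. Hence $\|x-r_{i-1}w\|^2\le2r_{i-1}\delta^2$. Every cell thus meets the ball in a set of diameter at most $3\delta$.

The two quantitative statements follow by rescaling the ball. For Lipschitz $p$, let $p_j$ be a value of $p$ on the part of $C_j$ inside the ball. For separated classes, take $\delta$ so small that no cell meets two of the sets $A_c$.

For general $P$ and $\eta>0$, choose a continuous map $p'$ into the simplex with $\mathbb E\|p(X)-p'(X)\|_{\rm TV}\le\eta$, and a ball of probability at least $1-\eta$. For small $\delta$, the map $p'$ varies by at most $\eta$ on each cell within this ball. This gives $s(k)\le3\eta$ for some $k$. $\square$

### A.3 Proof of Proposition 2.3

We use the following result ([16]; see also [17, Theorem 6.5.3]).

**Cutting lemma.** *For each $n$ there is $c_n\ge1$ such that, for any $N$ hyperplanes in $\mathbb R^n$ and any $1<R\le N$, the space $\mathbb R^n$ can be subdivided into at most $c_nR^n$ possibly unbounded simplices, the interior of each of which meets at most $N/R$ of the hyperplanes.*

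Set
$$
R=\Big(\frac{m}{2c_n(k+n+1)}\Big)^{1/n}.
$$
Since $k+n+1\le(n+2)k$, it suffices to find $B$ with probability at most $2/R$. If $R\le1$, take $B=\mathbb R^n$ and shrink $W_2$ to zero. Assume now that $R>1$, and let $w_1,\dots,w_m$ be the rows of $W_1$.

**Many units are almost always active together.** The activation pattern $(\mathbf 1\{\langle w_i,\bar x\rangle>0\})_{i\le m}$ takes finitely many values $\sigma$. Let $\mu_\sigma$ be the probability of $\sigma$, and let $x_\sigma$ be a point with this pattern.

The perturbations below serve only to select a set of indices and are not applied to the network. Lowering all biases slightly makes every $\langle w_i,\bar x_\sigma\rangle$ nonzero without changing the pattern of any $x_\sigma$. These signs then survive small perturbations of the rows and of the points. We may thus assume that all rows have a nonzero first coordinate. Keep at least $m/2$ rows whose first coordinates have the same sign $\varsigma$. Rescale them by positive factors to the form $(\varsigma,\omega_i)$, with $\omega_i\in\mathbb R^n$.

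Let $M$ be an integer larger than both $R$ and the number of patterns. Replace each $x_\sigma$ by $\lceil M\mu_\sigma\rceil$ distinct nearby points with the same strict signs. Each such point $x$ defines a hyperplane $\{\omega:\langle(\varsigma,\omega),\bar x\rangle=0\}$. This gives $N$ distinct hyperplanes, with $M\le N\le2M$.

Apply the cutting lemma, and perturb the $\omega_i$ into the interiors of the simplices. Some simplex contains a set of them, indexed by $S$, with
$$
|S|\ge\frac m{2c_nR^n}=k+n+1 .
$$
If a pattern $\sigma$ is not constant on $S$, then each of its $\lceil M\mu_\sigma\rceil$ hyperplanes separates two interior points of this simplex. Let $B$ be the set of inputs with such patterns. Then $M\cdot P(X\in B)\le N/R\le2M/R$, as required.

**Freeing the units.** We return to the original rows. For $x\notin B$ there is $\chi(x)\in\{0,1\}$ such that
$$
\rho(\langle w_i,\bar x\rangle)=\chi(x)\langle w_i,\bar x\rangle\qquad\text{for all }i\in S.
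$$
Choose $S_0\subset S$ with $|S_0|\le n+1$ such that $w_i=\sum_{j\in S_0}\lambda_{ij}w_j$ for every $i\in S\setminus S_0$. The activations satisfy the same linear relations outside $B$.

Let $o_i$ be the original $i$-th column of $W_2$. For $t\in[0,1]$, use the columns
$$
(1-t)\,o_i\quad(i\in S\setminus S_0),\qquad o_j+t\sum_{i\in S\setminus S_0}\lambda_{ij}o_i\quad(j\in S_0),
$$
and leave the others unchanged. The front is constant outside $B$, and at least $k$ units are idle at $t=1$. $\square$

### A.4 Proof of Theorem 2.4

The gap is at most $1$, so after enlarging $C_n$ we may assume $m\ge2k$. We will join every $\theta$ to a common network by concatenating five paths:

1. free $k$ units of the first layer;
2. replace the front by a decision list adapted to the current tail;
3. prune the tail and install a fixed subnetwork in the freed units;
4. replace the front by a decision list that feeds this subnetwork;
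5. erase all other weights and move the units to fixed positions.

Encoding a list by geometrically decreasing weights is classical. Pruning by linear dependence on finitely many inputs is used in [7, 8], and the moves of step 5 appear in [10, 11]. The new ingredient is Lemma A.3, which carries out steps 2 and 4.

**Choice of the list.** Fix $\eta>0$. We choose a list and vectors $p_j$ for which the expression in (2) has a value $s\le s(k)+\eta$, and for which every atom of every $h_j(X)$ has mass at most $a_P$.

To see that this is possible, let $X'$ be an independent copy of $X$. By Fubini's theorem, almost every $w$ satisfies
$$
P\big(\langle w,X-X'\rangle=0,\ X\ne X'\big)=0.
$$
For such a $w$, the mass of any hyperplane orthogonal to $w$ is carried by a single point, and so is at most $a_P$. Starting from a nearly optimal list, lower each $h_j$ slightly so that $P(h_j(X)=0)=0$. Then perturb its linear part to such a $w$. Both operations change the cells on a set of arbitrarily small probability.

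Define
$$
\ell_j(z)=\sum_yp_j(y)\,\ell(z,y),\qquad\tilde F(\theta)=\sum_{j=1}^k\mathbb E\big[\mathbf 1_{C_j}(X)\,\ell_j(\Phi(X;\theta))\big].
$$
Each $\ell_j$ is upper semicontinuous and invariant under positive scaling. Since $0\le\ell\le1$,
$$
|F(\theta)-\tilde F(\theta)|\le s\qquad\text{for all }\theta. \tag{7}
$$

Choose $R<\infty$ and $\tau>0$ such that the set
$$
D=\{x:\ \|x\|\le R,\ h_j(x)\notin(0,\tau)\text{ for all }j\}
$$
has probability at least $1-\eta$, and such that
$$
P\big(t<h_j(X)<t+\tau\big)\le a_P+\eta\qquad\text{for all }j\text{ and all }t\in\mathbb R. \tag{8}
$$
Condition (8) holds for small $\tau$. Otherwise, shrinking intervals of mass above $a_P+\eta$ would accumulate at an atom of mass at least $a_P+\eta$.

For $U=(u_1,\dots,u_k)$ with $u_j\in\mathbb R^{m_2}$, and for $T\ge1$, write
$$
g_{U,T}(x)=\sum_{j=1}^kT^{\,k+1-j}\rho(h_j(x))\,u_j .
$$

**Lemma A.2.** *Let $\mathcal G$ be a family of tails with bounded weights, such that $G(u_j)=z_j$ for all $G\in\mathcal G$ and all $j$. Let $M<\infty$. For all sufficiently large $T$,*
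$$
\ell_j\big(G(c\,T^{\,k+1-j}u_j+v)\big)\le\ell_j(z_j)+\eta
$$
*whenever $G\in\mathcal G$, $1\le j\le k$, $c\ge\tau$ and $\|v\|\le MT^{\,k-j}$.*

*Proof.* Tails are positively homogeneous. The left side therefore equals $\ell_j(G(u_j+v'))$ for some $v'$ with $\|v'\|\le M/(\tau T)$. The tails in $\mathcal G$ have a common Lipschitz constant, so $G(u_j+v')\to z_j$ uniformly as $T\to\infty$. Upper semicontinuity of $\ell_j$ at $z_j$ gives the claim. $\square$

We say that $U$ is *adapted* to $G$ if $\ell_j(G(u_j))\le\inf_v\ell_j(G(v))+\eta$ for every $j$.

**Lemma A.3.** *Let $\theta$ have front $g$, tail $G$ and at least $k$ idle first-layer units. Let $U$ be adapted to $G$. For all sufficiently large $T$, there is a path from $\theta$ to a network with front $g_{U,T}$ and tail $G$, along which*
$$
\tilde F\le\tilde F(\theta)+a_P+4\eta .
$$
*At its end, $k$ first-layer units compute the summands of $g_{U,T}$ and the others are idle.*

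*Proof.* Reserve $k$ idle units. For $j=1,\dots,k$ in this order, perform three linear moves on the $j$-th reserved unit.

- Move its incoming weights to those of $h_j-t_j$, where $t_j=\max_{\|x\|\le R}\rho(h_j(x))$. The unit now vanishes on $D$.
- Raise its outgoing weights from $0$ to $T^{\,k+1-j}u_j$.
- Move its incoming weights through $h_j-t$, with $t$ decreasing from $t_j$ to $0$.

After stage $k$, shrink the outgoing weights of all unreserved first-layer units to zero.

During the third move of stage $j$, call $\{x:0<h_j(x)-t<\tau\}$ the *current slab*. At all other times the current slab is empty. Let
$$
M=\max_{\|x\|\le R}\Big(\|g(x)\|+\sum_j|h_j(x)|\,\|u_j\|\Big).
$$

Fix $x\in D\cap C_i$ with $i\ge1$. The reserved units $j<i$ never contribute at $x$, because $h_j(x)\le0$. The front at $x$ therefore keeps the value $g(x)$ until the slab of stage $i$ reaches $x$. Since $h_i(x)\ge\tau$, the slab has passed $x$ by the end of that stage.

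From the moment the slab has passed, the front at $x$ has the form $c\,T^{\,k+1-i}u_i+v$ with $c\ge\tau$. Here $v$ collects the unreserved units and the reserved units $j>i$, so $\|v\|\le MT^{\,k-i}$. By Lemma A.2 with $\mathcal G=\{G\}$, the value of $\ell_i$ at $x$ is then at most
$$
\ell_i(G(u_i))+\eta\le\ell_i(G(g(x)))+2\eta .
$$

At every time, the integrand of $\tilde F$ thus exceeds its initial value by at most $2\eta$, except on $D^c$ and on the current slab. By (8), these two sets have total probability at most $a_P+2\eta$. $\square$

**The common network.** Choose $z_1^*,\dots,z_q^*\in\mathbb R^d$ and indices $i(1),\dots,i(k)$ such that
$$
\ell_j(z^*_{i(j)})\le\inf_z\ell_j(z)+\eta\qquad\text{for every }j.
$$
This is immediate if $q=k$. For the classification error, take the $K$ basis vectors.

For $L\ge3$, a *channel* consists of $q$ numbered units in each deeper hidden layer. The $i$-th unit of each of these layers feeds only the $i$-th unit of the next, with weight $1$. In the last hidden layer, it feeds the output with weights $z_i^*$. Channel units beyond layer 2 have no other inputs.

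Let $e_i\in\mathbb R^{m_2}$ be the basis vector of the $i$-th channel unit of layer 2. Any tail that contains a channel maps $e_i$ to $z_i^*$. Hence $U^*=(e_{i(1)},\dots,e_{i(k)})$ is adapted to that tail. For $L=2$, set $U^*=(z^*_{i(1)},\dots,z^*_{i(k)})$, which is adapted to the identity.

Let $\theta_T^*$ consist of the $k$ units of $g_{U^*,T}$ and, if $L\ge3$, a channel. These units occupy the first positions of their layers, and all other weights are zero.

We now fix an arbitrary $\theta$ and construct the five paths. If $L=2$, steps 2 and 3 are omitted.

**Step 1.** Proposition 2.3 leads to a network $\theta_1$ with $k$ idle first-layer units. Along this path, including at $\theta_1$,
$$
\tilde F\le\Lambda:=\tilde F(\theta)+C_n(k/m)^{1/n}.
$$

**Step 2.** Let $G$ be the tail of $\theta_1$. There is a $U$ adapted to $G$ that contains at most $q$ distinct vectors. This is clear if $q=k$. For the classification error, $\ell_j(G(v))$ equals $1-p_j(c)$ if $c$ is the unique largest coordinate of $G(v)$, and equals $1$ in case of a tie. It therefore suffices to choose among one vector per class that $G$ can predict, or to take $U=0$ if there is no such class.

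Before choosing $T$, we define a path of tails. For each deeper hidden layer $l$, the activations on the inputs $u_1,\dots,u_k$ form an $m_l\times k$ matrix of rank at most $q$. Choose a set $S_l$ of $q$ units whose rows span its row space. Transfer the outgoing weights of the other units onto $S_l$ along a segment, as at the end of Section A.3. This preserves the pre-activations of layer $l+1$ on every $u_j$.

Doing this for each $l$ gives a bounded family $\mathcal G$ of tails on which every $G(u_j)$ is constant. The family does not depend on $T$. At its end, all units outside the sets $S_l$ are idle.

Now take $T$ large enough for Lemma A.3, and for Lemma A.2 with this family and $M=\max_{\|x\|\le R}\sum_j|h_j(x)|\,\|u_j\|$. Lemma A.3 replaces the front by $g_{U,T}$, with $\tilde F\le\Lambda+a_P+4\eta$ along the way.

**Step 3.** Keep the front $g_{U,T}$ and follow the path of tails. Lemma A.2 applies at every $x\in D\cap C_j$, with $c=h_j(x)$. Since $U$ is adapted to $G$, we have throughout
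$$
\tilde F\le\sum_{j=1}^kP(X\in C_j)\,\ell_j(G(u_j))+2\eta\le\tilde F(\theta_1)+3\eta\le\Lambda+3\eta .
$$

Each deeper hidden layer now has at least $q$ idle units. Select $q$ of them in each layer, and turn them into a channel as follows. First shrink the incoming weights of the selected units of layer 2 to zero. Next, for $l=3,\dots,L-1$ in increasing order, move the incoming weights of the selected units of layer $l$ to their channel values. Each of these moves concerns units that are idle at the time. All channel activations are now identically zero, so we can raise the output weights to the $z_i^*$. None of these moves changes the function computed by the network.

**Step 4.** At least $m-k\ge k$ first-layer units are idle if $L\ge3$, and at least $k$ are idle if $L=2$. Moreover $U^*$ is adapted to the current tail. For every sufficiently large $T'$, Lemma A.3 replaces the front by $g_{U^*,T'}$, with
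$$
\tilde F\le\Lambda+a_P+7\eta
$$
along the way.

**Step 5.** If $L\ge3$, the front is now supported on the channel coordinates, so all other deeper units vanish on every input. In all cases, we can shrink to zero every weight that belongs neither to the list nor to the channel, without changing the function. The result is $\theta^*_{T'}$ up to a permutation of each hidden layer.

Every hidden layer now has an empty position. A unit can be moved there at constant function: copy its incoming weights, transfer its outgoing weights linearly, and erase the old incoming weights. Repeating this move produces any arrangement of the units, so we reach $\theta^*_{T'}$.

**Conclusion.** By (7), the whole path satisfies
$$
F\le F(\theta)+2s(k)+C_n(k/m)^{1/n}+a_P+9\eta .
$$
Given $\theta^A$ and $\theta^B$, choose one $T'$ that is large enough for both. The two paths then meet at $\theta^*_{T'}$. Since $\eta$ is arbitrary, (3) follows.

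For the last statement, put $v^*=\sum_{j\ge1}P(X\in C_j)\inf_z\ell_j(z)$. Lemma A.2 and (7) give $F(\theta^*_{T'})\le v^*+s+3\eta$ for large $T'$. Inequality (7) also holds for any measurable predictor, so the Bayes risk is at least $v^*-s$. Letting $\eta\to0$ completes the proof. $\square$

### A.5 Proof of Corollary 2.5

Here $a_P=0$. Given $\epsilon>0$, Proposition 2.2 provides $k$ with $s(k)\le\epsilon/4$. The bound (3) is then at most $\epsilon$ as soon as $m\ge k(2C_n/\epsilon)^n$ and the deeper hidden layers have at least $2q$ units. This proves parts 1 and 2.

For separated classes, fix $k$ with $s(k)=0$. For bounded $X$ and Lipschitz $p$, take $k=\lceil m^{(n+1)/(2n+1)}\rceil$, so that both terms of (3) are $O(m^{-1/(2n+1)})$. None of these choices involves the depth. $\square$

### A.6 Proof of Proposition 3.1

Again assume $m\ge2k$. Fix $\eta>0$ and a list with classes $c_1,\dots,c_k$ whose error is at most $e(k)+\eta$. Perturb the list and define $D$ and $\tau$ as in Section A.4, so that (8) holds. Choose $H>0$ such that $\ell(z,y)\le\eta$ whenever class $y$ has margin at least $H$ in $z$.

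Let $\theta$ be complete. For each class $c$, fix $v_c$ such that $c$ has positive margin in $G_0(v_c)$. Set $u_j=v_{c_j}$, let $z_1^*,\dots,z_K^*$ be the basis vectors, and let $i(j)=c_j$. We follow the five steps of Section A.4 with these choices and $q=K$. The only change is that, in the last segment of the first replacement of the front, we also shrink the biases of layers $2,\dots,L$ to zero. From then on the network has the form (1).

We need a substitute for Lemma A.2. Let $G_t$ be the tail of $\theta$ with its biases multiplied by $t\in[0,1]$. Since $\rho$ is $1$-Lipschitz, $\|G_t(v)-G_0(v)\|$ is bounded uniformly in $t$ and $v$. Therefore
$$
G_t(c\,T^{\,k+1-j}u_j+v)=c\,T^{\,k+1-j}\big(G_0(u_j)+o(1)\big)\qquad(T\to\infty),
$$
uniformly over $t\in[0,1]$, $c\ge\tau$ and $\|v\|\le MT^{\,k-j}$. The bias of layer 2 is included in $v$. For large $T$, class $c_j$ thus has margin at least $H$. The same computation applies to the tails of step 3, and to step 4 with $z^*_{c_j}$ in place of $G_0(u_j)$.

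Now follow the argument of Lemma A.3. At every time, each $x\in D\cap C_j$ outside $B$ and outside the current slab either has its original output, or gives class $c_j$ a margin of at least $H$. If also $Y=c_j$, the loss exceeds its original value by at most $\eta$. All remaining outcomes have total probability at most
$$
e(k)+C_n(k/m)^{1/n}+a_P+3\eta .
$$
The paths from $\theta^A$ and $\theta^B$ end at the same $\theta^*_{T'}$, which proves the first bound.

For the classification error, use instead the list and the vectors $p_j$ of Section A.4, with $c_j\in\arg\max_cp_j(c)$. An output in which $c_j$ has positive margin minimizes $\ell_j$. The same alternative then gives
$$
\tilde F\le\tilde F(\theta)+C_n(k/m)^{1/n}+a_P+2\eta
$$
along the path, and (7) gives the second bound. $\square$
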